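# A converse theorem for a class of conjugate gradient methods

Claude

*Autonomous unpublished manuscript*

**Abstract** Dai and Yuan proved the convergence of a class of conjugate gradient methods by bounding $|\beta_k|$ by a ratio $\phi_k/\phi_{k-1}$. We show that such a bound is also necessary. The result concerns scale invariant rules of Fletcher–Reeves type that satisfy two mild regularity conditions, with strong Wolfe line searches whose constants obey $\sigma\le1-2\delta$. Either the rule preserves descent, admits a ratio bound and converges globally, or it fails, for some acceptable stepsizes, on every strictly convex quadratic in two variables from every starting point off the principal axes. In this setting we find, for every real $\lambda$, the exact range of validity of Dai and Yuan's theorem on methods related to their class. This answers a question in their paper. For $\sigma<1/2$ we also prove that a prescribed schedule of Fletcher–Reeves and Dai–Yuan steps is globally convergent if and only if $\sum_k(1-2\sigma)^{V_k}=\infty$, where $V_k$ counts the switches in the first $k$ iterations.

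**Keywords:** unconstrained optimization, conjugate gradient, strong Wolfe line search, global convergence, necessary conditions.

We study the minimization of a smooth function $f$ on $R^n$ by iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_1=-g_1,\qquad d_{k+1}=-g_{k+1}+\beta_{k+1}d_k, \tag{0.1}$$

where $g_k=\nabla f(x_k)$. The stepsize $\alpha_k>0$ satisfies the strong Wolfe conditions

$$f(x_{k+1})-f(x_k)\le\delta\alpha_kg_k^Td_k,\qquad |g_{k+1}^Td_k|\le-\sigma g_k^Td_k, \tag{0.2}$$

with $0<\delta<\sigma<1$.

Dai and Yuan [1] gave a unified convergence analysis of descent methods for which

$$|\beta_{k+1}|\le\phi_{k+1}/\phi_k \tag{0.3}$$

with suitable positive numbers $\phi_k$. They applied it to

$$\beta_{k+1}=\frac{\tau_k\|g_{k+1}\|^2}{\lambda\|g_k\|^2+(1-\lambda)d_k^T(g_{k+1}-g_k)}. \tag{0.4}$$

When $\tau_k=1$, this is the Fletcher–Reeves (FR) formula [2] for $\lambda=1$ and the Dai–Yuan (DY) formula [3] for $\lambda=0$. Theorem 3.3 of [1] gives descent and global convergence if

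$$0\le\lambda\le1,\qquad\sigma\le\tfrac12,\qquad\frac{\sigma-1}{1+(1-2\lambda)\sigma}\le\tau_k\le1. \tag{0.5}$$

It contains the results on the FR method of Al-Baali [4] and of Gilbert and Nocedal [5]. The last section of [1] asks whether it extends to $\lambda>1$ or $\lambda<0$.

Several limits of this theory are known. The FR method can lose descent when $\sigma>1/2$ [6]. For $\lambda=0$ and the Wolfe line search, convex quadratic examples show that the interval for $\tau_k$ cannot be enlarged [7]. The survey [8] reports examples of Dai and Yuan in which the conjugate descent method fails. It also reports their sufficient condition for $\tau_k\equiv1$ and real $\lambda$, which under (0.2) reads $\sigma-1\le2\sigma\lambda\le1$. Convergence conditions for general $\beta_k$ are studied in [9, 10], and [10] shows by an example that its condition is necessary in a certain sense. In these negative results the problem is chosen to suit the argument.

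Can a formula of the same kind converge for a reason that (0.3) does not detect? For the rules defined in Section 1, we prove that it cannot. We also prove that a single quadratic in two variables, with a single starting point, decides whether such a rule converges on all smooth functions. The quadratic and the starting point may be fixed in advance, provided that the point lies off the principal axes.

We then determine exactly how far (0.5) can be relaxed, and examine a parameter $\lambda$ that changes with $k$. The class (0.4) was modelled on Broyden's family, whose parameter can vary freely in a suitable interval without loss of convergence on convex functions [11]. Here, in contrast, a parameter in $[0,1]$ whose total variation grows faster than logarithmically destroys global convergence, however small $\sigma$ is.

Section 1 contains the definitions. The converse theorem is proved in Section 2, the class (0.4) is treated in Section 3, and Section 4 discusses the scope of the results.

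## 1. Preliminaries

**Assumption 1.1** The function $f$ is continuously differentiable and bounded below on $\{x:f(x)\le f(x_1)\}$. Its gradient is Lipschitz continuous in a neighborhood of this set.

We assume throughout that

$$0<\delta<\sigma\le1-2\delta. \tag{1.1}$$

The last inequality is used only in the negative results; for the convergence results $\sigma<1$ is enough. Write

$$G_k=\|g_k\|^2,\quad w_k=-g_k^Td_k,\quad\rho_k=\frac{w_k}{G_k},\quad l_k=\frac{g_{k+1}^Td_k}{g_k^Td_k},\quad b_k=\beta_{k+1}\frac{G_k}{G_{k+1}}.$$

Thus descent means $\rho_k>0$, the line search gives $|l_k|\le\sigma$, and $b_k$ is the ratio of $\beta_{k+1}$ to the FR value. By (0.1),

$$\rho_1=1,\qquad\rho_{k+1}=1+b_kl_k\rho_k. \tag{1.2}$$

A *rule of FR type* assigns a set $B(\rho,l)\subset R$ to each $\rho>0$ and $|l|\le\sigma$, and permits any $b_k\in B(\rho_k,l_k)$. The FR, DY and conjugate descent formulae correspond to the single values $1$, $1/((1-l)\rho)$ and $1/\rho$. Formula (0.4) with $\tau_k\in[\tau_-,\tau_+]$ corresponds to

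$$B(\rho,l)=\left\{\frac{\tau}{\lambda+(1-\lambda)(1-l)\rho}:\ \tau_-\le\tau\le\tau_+\right\}, \tag{1.3}$$

which is taken to be empty if the denominator vanishes.

**Assumption 1.2** (i) Near $(\rho,l)=(1,0)$ there is a continuous function $\hat b(\rho,l)\in B(\rho,l)$ with $\hat b(1,0)=1$. (ii) There is $c_0>0$ such that every nonempty $B(\rho,0)$ contains a number $b$ with $|b|\ge c_0/(1+\rho)$.

Part (i) says that the rule contains a continuous extension of the linear conjugate gradient method. Part (ii) says that an exact line search does not force the method close to a restart. The three formulae above satisfy both parts, and so does (1.3) if $\tau_-\le1\le\tau_+$.

A *run* is a sequence generated by (0.1), (0.2) and the rule. It stops successfully if a gradient vanishes. It *fails* if, at a nonstationary point, no scalar is available or the new direction is not a descent direction. It also fails if it is infinite and $\liminf\|g_k\|>0$. A rule *converges on* $(f,x_1)$ if no run fails. It is *globally convergent* if it converges on every $(f,x_1)$ satisfying Assumption 1.1.

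The next lemma is a form of [1, Theorem 2.2 and (2.24)]. We include its short proof.

**Lemma 1.3** Under Assumption 1.1, consider an infinite sequence (0.1)–(0.2) with descent directions. If (0.3) holds with $\phi_k>0$ and $\sum_k(G_k+w_k)^2/\phi_k^2=\infty$, then $\liminf\|g_k\|=0$.

**Proof** Suppose that $G_k\ge\gamma>0$ for all $k$, and put $t_k=w_k^2/\phi_k^2$. We have

$$\|d_k\|^2=\beta_k^2\|d_{k-1}\|^2+2w_k-G_k\le\beta_k^2\|d_{k-1}\|^2+w_k^2/G_k,$$

so $\|d_k\|^2/\phi_k^2\le\gamma^{-1}\sum_{i\le k}t_i$. Zoutendijk's condition $\sum w_k^2/\|d_k\|^2<\infty$ (see [1, Lemma 1.3]) gives $\sum_k(t_k/\sum_{i\le k}t_i)<\infty$. By the Abel–Dini theorem, $\sum t_k<\infty$. But $G_{k+1}=w_{k+1}-\beta_{k+1}l_kw_k$ implies $G_{k+1}/\phi_{k+1}\le\sqrt{t_{k+1}}+\sqrt{t_k}$, which contradicts the hypothesis. □

A *test problem* consists of $f(x)=\frac12x^TAx$ on $R^2$, with $A$ symmetric positive definite, and a point $x_1\ne0$ that is not an eigenvector of $A$. On such a problem, the stepsize

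$$\alpha_k=(1-l_k)w_k/d_k^TAd_k \tag{1.4}$$

produces any prescribed $l_k\in[-\sigma,\sigma]$ along a descent direction. It decreases $f$ by $\frac12(1+l_k)\alpha_kw_k$, so it satisfies (0.2) by (1.1). We may therefore specify a run through the numbers $l_k$ and $b_k$.

## 2. A converse theorem for the general method

We first describe the iteration on a test problem by area preserving maps of a cylinder. Two further lemmas show that the bad states contain an open dense set, and that four steps suffice to reach one of them.

When the $b_k$ are nonzero, define

$$s_1=1,\qquad s_{k+1}=s_k/b_k,\qquad r_k=\rho_ks_k. \tag{2.1}$$

Then $P_k=G_k/s_k$ satisfies $\beta_{k+1}=P_{k+1}/P_k$, and $r_k=w_k/P_k$. Relation (1.2) becomes

$$r_{k+1}=s_{k+1}+l_kr_k. \tag{2.2}$$

Fix a test problem and choose orthonormal coordinates in which $A=\mathrm{diag}(a_1,a_2)$. Note that $a_1\ne a_2$. Identify $R^2$ with the complex plane, and put $u_k=A^{1/2}x_k$ and $\theta_k=\arg u_k$. Angles are taken modulo $\pi$. Define

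$$U(\theta)=-\tfrac12\log(a_1\cos^2\theta+a_2\sin^2\theta),\qquad K(\theta)=U'(\theta)=\frac{(a_1-a_2)\sin\theta\cos\theta}{a_1\cos^2\theta+a_2\sin^2\theta}.$$

Since $x_1$ is not an eigenvector, $K(\theta_1)\ne0$.

**Lemma 2.1** Put $J_0=0$. As long as the gradients and the $b_k$ are nonzero and descent holds, we have

$$u_{k+1}=u_k\,\frac{l_kr_k+iJ_k}{r_k+iJ_k},\qquad\text{where}\quad J_k=J_{k-1}+s_kK(\theta_k). \tag{2.3}$$

**Proof** Let $q_0=0$ and $q_k=A^{1/2}d_k/P_k$. The real part of $-\bar q_ku_k$ is $r_k$. Call its imaginary part $J_k$. Since $u_{k+1}-u_k$ is a real multiple of $q_k$, we get $-\bar q_ku_{k+1}=l_kr_k+iJ_k$, which proves the first formula. By (0.1),

$$q_k=q_{k-1}-s_k\frac{Au_k}{u_k^TAu_k}=q_{k-1}-s_k\bigl(1-iK(\theta_k)\bigr)\frac{u_k}{|u_k|^2}.$$

Conjugating, multiplying by $-u_k$ and taking imaginary parts gives the second formula. □

In particular, $J_k\ne0$ implies $g_{k+1}\ne0$ and

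$$\theta_{k+1}=\theta_k+\arctan(r_k/J_k)-\arctan(l_kr_k/J_k). \tag{2.4}$$

Equations (2.2)–(2.4) are unchanged if all $s_k,r_k,J_k$ are multiplied by the same nonzero constant.

A *tail* is a finite or infinite sequence $(l_k,b_k)$, $k\ge5$, with $|l_k|\le\sigma$ and $b_k\ne0$. We require that (1.2), started from $\rho_5=1$, give $\rho_k>0$ at every index of the sequence. For a tail we normalize $s_5=1$. Its effect is then determined by the point $(\theta_5,J_4)$ of the cylinder $\mathcal C=(R/\pi Z)\times R$.

**Lemma 2.2** Suppose that a tail is finite or satisfies $\sum r_k^2<\infty$. Then there is an open dense set $E\subset\mathcal C$ such that, if $u_5\ne0$ and $(\theta_5,J_4)\in E$, both $|J_k|$ and $|u_{k+1}|$ are bounded away from zero along the tail.

**Proof** One iteration is the composition of two shears. The first, $(\theta,J)\mapsto(\theta,J+s_kK(\theta))$, is an area preserving homeomorphism of $\mathcal C$. The second, given by (2.4), is an area preserving homeomorphism of $\mathcal C\setminus\{J=0\}$.

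Let $E_k$ be the set of initial points for which $J_5,\dots,J_k\ne0$. It follows that $E_k$ is open and has a null complement. On $E_k$, the map $(\theta_5,J_4)\mapsto(\theta_k,J_k)$ is continuous, injective and area preserving. This settles the finite case.

For the infinite case we first find $c>0$, depending only on $A$, such that

$$\sum_{k\ge N}r_k^2<cJ_N^2\quad\Longrightarrow\quad\inf_{k\ge N}|J_k|>0. \tag{2.5}$$

Put

$$I_k=\log|J_k|-U(\theta_k)-\frac{r_kK(\theta_k)}{J_k},\qquad h_k=\frac{|r_k|+|r_{k+1}|}{|J_k|}.$$

By (2.2), $|s_{k+1}/J_k|\le h_k$. Hence there is $h_*>0$ such that $h_k\le h_*$ implies $|J_{k+1}/J_k-1|\le1/2$. In that case Taylor expansion of (2.3) and (2.4) gives

$$\begin{aligned}
\log|J_{k+1}/J_k|&=(r_{k+1}-l_kr_k)K(\theta_k)/J_k+O(h_k^2),\\
U(\theta_{k+1})-U(\theta_k)&=(r_k-l_kr_k)K(\theta_k)/J_k+O(h_k^2),\\
\frac{r_{k+1}K(\theta_{k+1})}{J_{k+1}}-\frac{r_kK(\theta_k)}{J_k}&=(r_{k+1}-r_k)K(\theta_k)/J_k+O(h_k^2).
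\end{aligned}$$

The first order terms cancel in $I_{k+1}-I_k$, so $|I_{k+1}-I_k|\le Ch_k^2$. Here $h_*$ and $C$ depend only on $A$.

Let $\Omega=1+\max U-\min U$, and choose $c$ so small that

$$4ce^{2\Omega}\le h_*^2,\qquad 4Cce^{2\Omega}+(1+2e^\Omega)\sqrt c\,\max|K|\le1.$$

Assume the hypothesis of (2.5), and suppose that $|J_j|\ge e^{-\Omega}|J_N|$ for $N\le j\le k$. Then $\sum_{j=N}^kh_j^2\le4ce^{2\Omega}$, so the expansions apply at these indices. Also $|r_N/J_N|\le\sqrt c$ and $|r_{k+1}/J_{k+1}|\le2e^\Omega\sqrt c$. Summing the increments of $I_j$, we obtain

$$\log|J_{k+1}/J_N|\ge-(\Omega-1)-4Cce^{2\Omega}-(1+2e^\Omega)\sqrt c\,\max|K|\ge-\Omega.$$

This proves (2.5) by induction.

Let $E$ be the union over $N$ of the subsets of $E_N$ on which the hypothesis of (2.5) holds. This set is open. By area preservation, its complement has area at most $2\pi(c^{-1}\sum_{k\ge N}r_k^2)^{1/2}$ for every $N$. The complement is therefore null, and $E$ is dense.

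Finally, (2.3) gives $|u_{k+1}|^2\ge|u_k|^2/(1+r_k^2/J_k^2)$. On $E$ the series $\sum r_k^2/J_k^2$ converges, so $\inf|u_k|>0$. □

The next proof uses the Poincaré–Miranda theorem [12]. It states that a continuous map $(F_1,F_2)$ on a rectangle takes the value $(c_1,c_2)$ if $F_1-c_1$ has opposite signs on the left and right sides and $F_2-c_2$ has opposite signs on the bottom and top.

**Lemma 2.3** Let $\hat b_1,\dots,\hat b_4$ be continuous near $(1,0)$ and equal to $1$ at that point. On a test problem, consider all sequences of four descent steps with $|l_k|\le\sigma$, $b_k=\hat b_k(\rho_k,l_k)\ne0$, $l_4=0$ and $g_5\ne0$. The closure of the set of resulting points $(\theta_5,J_4/s_5)$ has nonempty interior in $\mathcal C$.

**Proof** Put $j_k=J_{k-1}/s_k$ and $H_k=J_k/s_k=j_k+K(\theta_k)$. The state $(\theta_k,j_k,\rho_k)$ evolves by (1.2) and

$$\theta_{k+1}=\theta_k+\arg(l_k\rho_k+iH_k)-\arg(\rho_k+iH_k),\qquad j_{k+1}=b_kH_k. \tag{2.6}$$

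This map is continuous, and $g_{k+1}\ne0$, whenever $(l_k,H_k)\ne(0,0)$. All the $l_k$ below are small, so $\rho_k$ and $b_k$ stay close to $1$.

Consider a state $(\theta,0,1)$ with $K(\theta)\ne0$. A step with error $l$ changes its angle to

$$\Theta(\theta,l)=\theta+\arg(l+iK(\theta))-\arg(1+iK(\theta)).$$

The angle $\Theta_0(\theta)=\Theta(\theta,0)$ is that of the vector $(-a_2\sin\theta,a_1\cos\theta)$. Hence $\Theta_0$ is a homeomorphism of $R/\pi Z$, and

$$K(\Theta_0(\theta))=-K(\theta),\qquad\partial_l\Theta(\theta,0)=-1/K(\theta). \tag{2.7}$$

*The first two steps.* We claim that there is an open interval $\mathcal I$ such that every $(\theta,0,1)$ with $\theta\in\mathcal I$ is a limit of attainable states $(\theta_3,j_3,\rho_3)$. The initial state is $(\theta_1,0,1)$, so (2.7) gives $H_2\to0$ as $l_1\to0$.

Suppose first that $H_2=0$ for all small $l_1$. Fix such an $l_1$ and let $l_2\to0$ through nonzero values. The states tend to $(\Theta(\theta_1,l_1),0,1)$. By (2.7), these angles fill an interval as $l_1$ varies.

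Otherwise, $H_2\ne0$ along a sequence $l_1\to0$. For a fixed real $t$, take $l_2=tH_2/\rho_2$. The states now tend to $(\Theta_0(\theta_1)+\arg(t+i),0,1)$. These angles fill an interval as $t$ varies.

This proves the claim. We shrink $\mathcal I$ so that $K\ne0$ on it.

*The last two steps.* Start at index $3$ from $(\theta,0,1)$ with $\theta\in\mathcal I$, and take $l_3=l$ and $l_4=0$. Then $H_4=\hat b_3(1,l)K(\theta)+K(\Theta(\theta,l))$. By (2.7),

$$\frac{H_4}{K(\theta)}=\hat b_3(1,l)-1+l\,Q(\theta)+O(l^2),\qquad Q=(1/K)'\circ\Theta_0, \tag{2.8}$$

uniformly on compact subsets of $\mathcal I$. The function $1/K$ is analytic and unbounded between consecutive zeros of $K$, so it is not affine on any interval. Thus $Q$ is not constant on $\mathcal I$. Choose two nondegenerate compact subintervals on which the ranges of $Q$ are disjoint. The term $\hat b_3(1,l)-1$ does not depend on $\theta$. Hence, for each small $l>0$, (2.8) shows that $H_4$ has no zero on at least one of these subintervals.

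Define

$$F(\theta,l)=\Bigl(\Theta(\theta,l)+\frac\pi2-\arg(\rho_4+iH_4),\ \ \hat b_4(\rho_4,0)H_4\Bigr).$$

This map is continuous and equals $(\theta_5,j_5)$ wherever $H_4\ne0$. Moreover $F(\theta,0)=(\Theta_0(\theta)+\pi/2,0)$. Lift its first component to a real function, which is strictly monotone in $\theta$ at $l=0$.

Take $l_*>0$ small. For either subinterval $[\theta',\theta'']$, the values of $F_1$ on the left and right sides of $[\theta',\theta'']\times[0,l_*]$ are then separated by an open interval. Select a subinterval on which $H_4\ne0$ at $l=l_*$. On the corresponding rectangle, $F_2$ vanishes on the bottom, and has constant sign and is bounded away from zero on the top. By the Poincaré–Miranda theorem, the image of $F$ contains an open rectangle on which the second coordinate is nonzero.

At the preimages of these points $H_4\ne0$, so both steps (2.6) depend continuously on the state at index $3$. By the claim, every point of the open rectangle is a limit of attainable points $(\theta_5,j_5)$. □

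**Theorem 2.4** Let $\hat b_1,\dots,\hat b_4$ be as in Lemma 2.3, and let a tail be finite or satisfy $\sum r_k^2<\infty$. On every test problem there is a sequence (0.1)–(0.2) that uses $\hat b_1,\dots,\hat b_4$ in its first four steps, then follows the tail, and has gradients bounded away from zero.

**Proof** The set $E$ of Lemma 2.2 is dense, so it meets the closure of the attainable set in Lemma 2.3. Since $E$ is open, it meets the attainable set itself. The choice $l_4=0$ gives $\rho_5=1$, so the tail can be followed with the stepsizes (1.4). □

We can now prove the converse theorem. A *path* of a rule is a finite, possibly empty, sequence $(l_k,b_k)$, $1\le k\le N$, in which $|l_k|\le\sigma$, $\rho_k>0$ and $b_k\in B(\rho_k,l_k)$, with $\rho_k$ given by (1.2). Its *endpoint* is $\rho_{N+1}$ and its *gain* is $\prod_k|b_k|$. A *loop* is a path with endpoint $1$. The rule is *safe* if every endpoint $\rho$ is positive and has $B(\rho,l)\ne\emptyset$ for all $|l|\le\sigma$.

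**Theorem 2.5** Suppose that (1.1) holds and that a rule of FR type satisfies Assumption 1.2. The following statements are equivalent.

(a) The rule is globally convergent.

(b) The rule converges on at least one test problem.

(c) The rule is safe, and every loop has gain at most $1$.

(d) The rule is safe, and there are a constant $C$ and a function $\Phi$ on the set of endpoints such that

$$0<\Phi(\rho)\le C(1+\rho),\qquad|b|\le\frac{\Phi(1+bl\rho)}{\Phi(\rho)}\quad\text{for all }|l|\le\sigma,\ b\in B(\rho,l). \tag{2.9}$$

In case (d), every run satisfies (0.3) with $\phi_k=G_k\Phi(\rho_k)$.

**Proof** Clearly (a) implies (b). If (d) holds, then $\phi_k=G_k\Phi(\rho_k)$ satisfies (0.3) and $\phi_k\le C(G_k+w_k)$. Lemma 1.3 then gives (a).

Suppose that (c) is false. We show that the rule fails on every test problem, using Theorem 2.4 with $\hat b_1=\dots=\hat b_4=\hat b$.

If the rule is not safe, take a shortest path that violates safety. It has no $b_k=0$, since that would give $\rho_{k+1}=1$ and the remaining steps would form a shorter such path. If the violation is $B(\rho,l)=\emptyset$, append the pair $(l,1)$, whose scalar will not be used. Shifting the indices by four gives a finite tail. Theorem 2.4 reproduces the violation at a nonstationary point.

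If some loop has gain greater than $1$, repeat it forever. By (2.1), $|r_k|$ decreases geometrically from one period to the next. Theorem 2.4 again gives a failing run. Hence (b) implies (c).

Finally, assume (c). Let $\Phi(\rho)$ be the supremum of the gains of the paths with endpoint $\rho$. A shortest such path has no zero $b_k$, so $\Phi(\rho)>0$. By Assumption 1.2(ii), every such path can be closed to a loop by a step with $l=0$ and $|b|\ge c_0/(1+\rho)$. Thus $\Phi(\rho)\le(1+\rho)/c_0$. Appending an arbitrary step $(l,b)$ shows that $\Phi(1+bl\rho)\ge|b|\Phi(\rho)$. This proves (d). □

The construction of $\Phi$ is the standard way to obtain a potential from a condition on cycles, as in Rockafellar's theorem on cyclic monotonicity [13]. The quantity $I_k$ in Lemma 2.2 is a corrected discrete form of Joachimsthal's classical integral for geodesics on an ellipsoid. It extends Powell's observation [14] that, on a circular quadratic in the plane, the FR method with exact searches preserves the angle between $d_k$ and $-g_k$.

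## 3. The exact limits of the class (0.4)

We first keep $\lambda$ fixed and allow it to be any real number.

**Theorem 3.1** Suppose that (1.1) holds, $\lambda\in R$ and $\tau_-\le1\le\tau_+$. The rule (0.4) with arbitrary $\tau_k\in[\tau_-,\tau_+]$ is globally convergent if and only if

$$\sigma\max\{2\lambda,\,1-2\lambda\}\le1 \tag{3.1}$$

and

$$\tau_+=1,\qquad\tau_-\ge-T,\qquad\text{where}\quad T=\frac{1-|\lambda|\sigma-|1-\lambda|\sigma}{1-|\lambda|\sigma+|1-\lambda|\sigma}. \tag{3.2}$$

In all other cases it has a failing run on every test problem.

**Proof** Put $\mu=1-\lambda$ and $\Phi=\Phi(\rho)=\lambda+\mu\rho$. When $\Phi\ne0$, let

$$v=(\rho-1)/\Phi,\qquad\nu=\rho/\Phi=1+\lambda v.$$

Consider a step with parameters $l$ and $\tau$, and put $z=\mu l\nu$. The denominator in (1.3) is $\Phi(1-z)$. Denote values after the step by primes. Whenever the denominators are nonzero, (1.2) gives

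$$\Phi'=\frac{1-(1-\tau)z}{1-z},\qquad b=\xi\frac{\Phi'}{\Phi},\qquad v'=\xi l\nu,\qquad\text{where}\quad\xi=\frac{\tau}{1-(1-\tau)z}. \tag{3.3}$$

Define $\bar v_1=0$ and $\bar v_{k+1}=\sigma(1+|\lambda|\bar v_k)$. We claim that (3.1) is equivalent to

$$|\lambda|\bar v_k<1\quad\text{and}\quad|\mu|\bar v_k<1\quad\text{for all }k. \tag{3.4}$$

For $\lambda=0$, both conditions hold. For $\lambda\ne0$, either condition implies $|\lambda|\sigma<1$, and then $\bar v_k$ increases strictly to $v_*=\sigma/(1-|\lambda|\sigma)$. Thus (3.4) says that $2|\lambda|\sigma\le1$ and $(|\lambda|+|\mu|)\sigma\le1$. Since $\sigma<1$, this is (3.1).

Under (3.1), put $\kappa=|\mu|\sigma/(1-|\lambda|\sigma)$. Then $0\le\kappa\le1$ and $T=(1-\kappa)/(1+\kappa)$.

*Sufficiency.* We show by induction that $\Phi>0$, $\rho>0$ and $|v|\le\bar v_k$ at index $k$ of any path. This holds for $k=1$. If it holds at $k$, then $|l\nu|\le\bar v_{k+1}$. So $|z|<1$ and $|z|\le\kappa$, and the step is defined. For $-T\le\tau\le1$,

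$$1-(1-\tau)z\ge1-(1-\tau)\kappa\ge|\tau|.$$

The left side is also positive when $\tau=0$, because $z<1$. Therefore $\Phi'>0$, $|\xi|\le1$ and $|v'|\le\bar v_{k+1}$. By (3.4), $\rho'=(1+\lambda v')\Phi'>0$. This completes the induction and verifies Theorem 2.5(d).

*Necessity.* Suppose that Theorem 2.5(c) holds. Consider first paths with $\tau=1$ throughout. Safety gives $z\ne1$, so $\Phi'=1/(1-z)\ne0$, $\xi=1$ and $v'=l(1+\lambda v)$. By induction, the values of $v$ at index $k$ fill $[-\bar v_k,\bar v_k]$. At all these values, $1-\mu v=1/\Phi$ and $1+\lambda v=\rho/\Phi$ are nonzero. This proves (3.4), and hence (3.1).

The single step with $l=0$ and $\tau=\tau_+$ is a loop with gain $\tau_+$. Therefore $\tau_+=1$.

Suppose that $\tau_-<-T$. We choose $\tau\in[\tau_-,-T)$ and $z$ such that

$$0<1-(1-\tau)z<|\tau|. \tag{3.5}$$

If $\kappa=0$, then $T=1$, and $z=0$ will do. If $\kappa>0$, take also $\tau>-1$. The middle expression equals $1$ at $z=0$ and is less than $|\tau|$ at $z=\kappa$, so (3.5) holds for some $z\in(0,\kappa)$. In either case, the chosen $z$ equals $\mu l\nu$ for some $|l|\le\sigma$ at the endpoint of a path with $\tau=1$ throughout.

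Follow that path, take the step $(l,\tau)$, and close the loop by a step with $l=0$ and $\tau=1$. The factors $\Phi'/\Phi$ in (3.3) telescope. All factors $\xi$ equal $1$ except one, whose modulus exceeds $1$ by (3.5). The gain exceeds $1$, which is a contradiction.

The last assertion follows from Theorem 2.5. □

For $0\le\lambda\le1$, the interval $[-T,1]$ is the one in (0.5). Thus the interval of Dai and Yuan is optimal for every member of their class. Their restriction $\sigma\le1/2$ can be relaxed to $2\lambda\sigma\le1$, and no further. Outside the class, the answer to their question is

$$\begin{aligned}
\lambda>1:&\qquad\sigma\le\frac1{2\lambda},&\quad-\frac{1-(2\lambda-1)\sigma}{1-\sigma}&\le\tau_k\le1;\\
\lambda<0:&\qquad\sigma\le\frac1{1-2\lambda},&\quad-\frac{1-(1-2\lambda)\sigma}{1+\sigma}&\le\tau_k\le1.
\end{aligned}$$

We now let the parameter vary. For a prescribed sequence $\lambda_k\in[0,1]$, consider

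$$\beta_{k+1}=\frac{\|g_{k+1}\|^2}{\lambda_k\|g_k\|^2+(1-\lambda_k)d_k^T(g_{k+1}-g_k)},\qquad V_k=\sum_{j<k}|\lambda_{j+1}-\lambda_j|. \tag{3.6}$$

Runs, failure and global convergence have the same meaning as before. For $\sigma<1/2$, every constant sequence gives a globally convergent method.

**Theorem 3.2** Suppose that (1.1) holds and $\sigma<1/2$. Then (3.6) always produces descent directions. Moreover:

(i) The method is globally convergent if

$$\sum_{k\ge1}(1-2\sigma)^{V_k}=\infty. \tag{3.7}$$

(ii) If every $\lambda_k$ is $0$ or $1$ and (3.7) is false, then on every test problem there is a run with $\inf\|g_k\|>0$.

(iii) For arbitrary $\lambda_k\in[0,1]$, the conclusion of (ii) holds if $\sum_k\exp(-2\sigma\eta V_k)<\infty$, where $\eta=(1-2\sigma)/(1-\sigma)$.

**Proof** Since $1/b_k$ lies between $1$ and $(1-l_k)\rho_k$, relation (1.2) gives

$$|\rho_{k+1}-1|\le\max\{\sigma\rho_k,\ \sigma/(1-\sigma)\}.$$

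By induction, $\eta\le\rho_k\le1/(1-\sigma)$, which proves descent. Put $\Phi_k(\rho)=\lambda_k+(1-\lambda_k)\rho$ and $\nu_k=\rho_k/\Phi_k(\rho_k)$. Then

$$\eta\le\nu_k\le1/(1-\lambda_k\sigma). \tag{3.8}$$

Let $\Delta_k=\lambda_{k+1}-\lambda_k$ and $m_k=s_k\Phi_k(\rho_k)$. By (3.3) with $\tau=1$,

$$b_k=\frac{\Phi_k(\rho_{k+1})}{\Phi_k(\rho_k)},\qquad\frac{\rho_{k+1}-1}{\Phi_k(\rho_{k+1})}=l_k\nu_k.$$

Since $\Phi_{k+1}(\rho)=\Phi_k(\rho)-\Delta_k(\rho-1)$, we obtain

$$m_{k+1}=m_k(1-\Delta_kl_k\nu_k),\qquad r_k=\nu_km_k. \tag{3.9}$$

To prove (i), put $M_k=m_k/(1-\lambda_k\sigma)$. By (3.8) and (3.9),

$$\frac{M_{k+1}}{M_k}\ge\frac{1-\lambda_k\sigma-|\Delta_k|\sigma}{1-\lambda_{k+1}\sigma}.$$

If $\Delta_k\ge0$, the right side is $1$. If $\Delta_k=-h<0$, it is

$$\frac{1-\lambda_k\sigma-h\sigma}{1-\lambda_k\sigma+h\sigma}\ge\frac{1-\sigma-h\sigma}{1-\sigma+h\sigma}\ge(1-2\sigma)^h.$$

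The last inequality holds because the logarithm of the middle term is concave in $h\in[0,1]$, and there is equality at $h=0$ and $h=1$.

The decreases of $\lambda_j$ before index $k$ sum to at most $(V_k+1)/2$. Hence $r_k^2\ge c(1-2\sigma)^{V_k}$ for some $c>0$. Lemma 1.3 with $\phi_k=P_k$ proves (i).

For (ii) and (iii), use the tail in which $l_k=\sigma$ if $\Delta_k\ge0$, $l_k=-\sigma$ if $\Delta_k<0$, and $b_k$ is given by (3.6). Relations (3.8) and (3.9) hold along it. The first four formulae (3.6) satisfy the hypothesis of Lemma 2.3. By Theorem 2.4, it therefore suffices to show that $\sum m_k^2<\infty$.

We have $m_{k+1}\le m_k\exp(-\sigma\eta|\Delta_k|)$, which proves (iii).

In case (ii) there are infinitely many switches, so the tail contains a DY step. Each DY step has $l_k=\sigma$ and leads to $\rho_{k+1}=1/(1-\sigma)$. An FR step with $l_k=\sigma$ preserves this value. Thus, after the first DY step, every FR step has $\nu_k=1/(1-\sigma)$, while every DY step has $\nu_k=1$.

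By (3.9), a switch from DY to FR multiplies $m_k$ by $1-\sigma$, and a switch back multiplies it by $(1-2\sigma)/(1-\sigma)$. The other steps leave it unchanged. Every two switches therefore contribute exactly the factor $1-2\sigma$, and $m_k^2\le C(1-2\sigma)^{V_k}$ for some $C$. This proves (ii). □

For example, suppose that the method switches between FR and DY at the iterations $\lceil\gamma^j\rceil$, where $\gamma>1$. It is globally convergent exactly when $\gamma\ge1/(1-2\sigma)$. For $\sigma=0.1$ the threshold is $\gamma=1.25$.

For general sequences, the exponents $-\log(1-2\sigma)$ in (i) and $2\sigma\eta$ in (iii) are both $2\sigma+O(\sigma^2)$. In particular, (3.6) is globally convergent for all sufficiently small $\sigma$ if and only if

$$\liminf_{k\to\infty}V_k/\log k<\infty. \tag{3.10}$$

Indeed, if (3.10) holds and $\sigma$ is small, the nonincreasing terms in (3.7) are at least $1/k$ infinitely often, so the series diverges. If (3.10) is false, (iii) applies for every $\sigma<1/2$.

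## 4. Some remarks

Theorem 2.5 shows that, once descent is known, the tool introduced in [1] proves the convergence of every convergent rule covered by Assumption 1.2. The affine functions $\Phi$ used in [1] are not enough, however. Consider the formula

$$b=l/2+\sqrt{l^2/4+1/\rho}.$$

It satisfies $1+bl\rho=b^2\rho>0$, so it is safe, and (2.9) holds with $\Phi(\rho)=\sqrt\rho$. It is therefore globally convergent for every $\sigma<1$. Applying (2.9) to a step from $1$ to $\rho$ and to the exact step back shows that any admissible $\Phi$ is a multiple of $\sqrt\rho$ near $\rho=1$.

The counterexamples extend to every strictly convex quadratic on $R^n$ whose Hessian is not a multiple of the identity. It suffices to start in a plane spanned by two eigenvectors with different eigenvalues. Starting points on a principal axis must be excluded, because the iteration is then one-dimensional and $g_{k+1}=l_kg_k$.

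Our negative results concern worst case guarantees. They show that some stepsizes accepted by (0.2) cause failure. They do not show that a particular line search code selects those stepsizes, and they give no uniform lower bound on the gradients of a failing run.

The rules considered here do not use $g_{k+1}^Tg_k$. A hybrid involving the Polak–Ribière–Polyak formula converges if its scalars stay inside a convergent rule, but our results do not imply that it fails otherwise.

Two questions are left open. One is the converse theorem for the weak Wolfe line search, where quadratics do not realize all admissible values of $l_k$. The other is an explicit necessary and sufficient condition for (3.6) at a fixed $\sigma$, when the $\lambda_k$ take values strictly between $0$ and $1$.
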